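# The support size of near G-optimal designs on the cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic trade-off between G-efficiency and support cardinality for polynomial regression of total degree $n$ on $[-1,1]^d$. Let $N=\binom{n+d}{d}$. As $d\to\infty$, uniformly for $n\ge d^4$ and $k\ge N$, the best G-efficiency of a design with at most $k$ points and arbitrary weights is $1-N/k+o(1)$. This value is known to be attainable, and we prove that it cannot be exceeded. In the same regime, a fixed efficiency $1-\alpha$ requires $(1+o(1))N/\alpha$ points, against about $2^dN$ in the Caratheodory-Tchakaloff bound, and the smallest Fejér constant of an interpolation set tends to infinity.

*2010 AMS subject classification:* 62K05, 41A10, 41A63, 65D05.

*Keywords:* near G-optimal designs, polynomial regression, Christoffel polynomial, Caratheodory-Tchakaloff compression, support cardinality, Fejér problem.

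## 1 Introduction

In this paper we study how few points can support a polynomial regression design of given G-efficiency on the cube $K=[-1,1]^d$. We first fix the notation and describe what is known.

Let $\mathbb{P}_n^d$ be the space of $d$-variate polynomials of total degree at most $n$, of dimension $N=N_n=\binom{n+d}{d}$. A *design* is a probability measure $\mu$ on $K$ whose support is determining for $\mathbb{P}_n^d$. Its Christoffel polynomial, or prediction variance, is

$$K_n^\mu(x,x)=\max_{0\ne p\in\mathbb{P}_n^d}\frac{|p(x)|^2}{\int|p|^2\,d\mu}\ , \tag{1}$$

where real and complex coefficients give the same value. With $\sigma$ the product arcsine probability measure on $K$, we set

$$\mathrm{G_{eff}}(\mu)=\frac{N}{\max_{x\in K}K_n^\mu(x,x)}\ ,\qquad V(\mu)=\frac1N\int_K K_n^\mu(x,x)\,d\sigma\ . \tag{2}$$

Clearly $\mathrm{G_{eff}}(\mu)\le 1/V(\mu)$. By the Kiefer-Wolfowitz theorem [10], the largest possible G-efficiency is $1$.

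Bos, Piazzon and Vianello [5] compute a design of efficiency close to $1$ on a polynomial mesh, and then compress it to at most $N_{2n}$ points by preserving its moments up to degree $2n$. They regard the outcome as nearly optimal in cardinality as well as in efficiency. To measure how far this can be improved, let $E(d,n,k)$ be the supremum of $\mathrm{G_{eff}}(\mu)$ over designs with at most $k$ support points. We shall prove that

$$\lim_{d\to\infty}\ \sup_{n\ge d^4,\ k\ge N}\left|E(d,n,k)-\left(1-\frac Nk\right)\right|=0\ . \tag{3}$$

For example, in this regime $95\%$ efficiency takes asymptotically $20N$ points, whereas $N_{2n}\sim 2^dN$.

One half of (3) is known. Fedorov's exchange method [7] gives efficiency at least $1-(N-1)/k$ in every linear regression model; cf. [2, 11]. Matching lower bounds on the number of points, for this and related discretization problems, have been obtained on sets or spaces constructed for the purpose; cf., e.g., [1, 2, 13]. The variance inflation factor $k/(k-N+1)$ is also known to be unavoidable on average for independent identically distributed points [12]. These results leave open that a structured design on the cube could do much better. This does happen for $d=1$, where $N$ points give efficiency $1$ by a theorem of Fejér [8]. The multivariate Fejér problem is discussed in [4].

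The closest work we know for polynomial spaces on the cube is that of Huang [9]. It shows that, in fixed dimension $d\ge3$, sampling operators converging in norm to the identity need a positive proportion of points beyond $N$, and it estimates this proportion by packing bounds. A prescribed G-efficiency is a different requirement, which does not force such convergence. Our proof makes no assumption on the weights or on the extreme eigenvalues of the information matrix. To our knowledge, (3) is the first sharp asymptotic relation between G-efficiency and cardinality on a high-dimensional cube.

The main step is an inequality for trigonometric designs, proved in the next Section. In Section 3 we transfer it to the cube.

## 2 A variance bound for trigonometric designs

Throughout this Section $d\to\infty$ along a sequence. All objects may depend on $d$, except those called *fixed*. Unless otherwise indicated, $o(1)$, $\sim$ and $\limsup$ refer to this limit. We write $|\xi|$ for the $\ell^1$-norm of an integer vector, $e_a$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean and operator norms. Inequalities between Hermitian matrices are in the semidefinite order.

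Let $h$ be an integer with $h/d\to\infty$. Take nodes $\theta_1,\dots,\theta_k\in(\mathbb{R}/2\pi\mathbb{Z})^d$, not necessarily distinct, and weights $w_l\ge0$ with sum $1$. Define

$$B=\{\xi\in\mathbb{Z}^d:|\xi|\le hd\}\ ,\quad v_\xi=\left(\sqrt{w_l}\,e^{\mathrm{i}\xi\cdot\theta_l}\right)_{l=1}^k\ ,\quad M=(v_\xi^*v_{\xi'})_{\xi,\xi'\in B}\ , \tag{4}$$

and let $L=\mathrm{card}(B)$. The $v_\xi$, $\xi\in\mathbb{Z}^d$, are unit vectors of $\mathbb{C}^k$, and $M$ is the information matrix.

We want to show that $L^{-1}\mathrm{tr}\,M^{-1}$ is asymptotically at least $1/(1-L/k)$. The idea is the following. A typical $\xi\in B$ has many coordinates close to zero. Shifting some of them pushes $\xi$ out of $B$ whatever the signs of the shifts, while for the other frequencies random signs almost cancel. This lets us compare a frequency in $B$ with one spread over a much larger set, where an averaging argument applies.

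We start with some counting. The number $s_d(t)$ of lattice points on the *sphere* $|\xi|=t$, $t\ge1$, satisfies

$$2^d\binom{t-1}{d-1}\le s_d(t)\le2^d\binom{t+d-1}{d-1}\ . \tag{5}$$

Hence $L\sim(2hd)^d/d!$, and $s_d(t)\sim2^dt^{d-1}/(d-1)!$ uniformly for $t\ge hd/2$. In particular

$$s_d(hd+u)\le(1+o(1))\,Lh^{-1}e^{u/h}\quad\text{uniformly for }u\ge0\ . \tag{6}$$

Inside probabilities and expectations, $\xi$ will be uniformly distributed on $B$. For large $d$,

$$\mathbb{E}|\xi_a|\le h\ ,\qquad \mathbb{E}(hd-|\xi|)=\frac1L\sum_{t<hd}\mathrm{card}\{z:|z|\le t\}\le\frac{2^d}{L}\binom{hd+d}{d+1}\le2h\ . \tag{7}$$

Finally, for fixed $q$ and $C$,

$$\frac{s_{d-q}(t-|y|)}{s_d(t)}\sim(2h)^{-q}e^{-|y|/h} \tag{8}$$

uniformly for $|t-hd|\le Ch$ and $y\in\mathbb{Z}^q$ with $|y|/h$ bounded. Thus $q$ coordinates of a uniform point on such a sphere are within $o(1)$, in total variation distance $d_{TV}$, of independent variables with law proportional to $e^{-|y|/h}$. By (7) the same holds for $q$ coordinates of $\xi$. This is a finite de Finetti property of the type studied in [6].

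The *radialization* of a law on $\mathbb{Z}^d$ is obtained by spreading the mass of each sphere uniformly over that sphere.

**Lemma 1** *Fix $q$ and $C$. Let $\mathbf{a}=(a_1,\dots,a_q)$ be a uniformly chosen tuple of distinct indices, independent of $\xi$. Let $y:\mathbb{Z}^q\to\mathbb{Z}^q$ take at most $C$ values, all of $\ell^1$-norm at most $Ch$. Then the law of*

$$\zeta=\xi+\sum_{i=1}^q y_i(\xi_{\mathbf a})\,e_{a_i}$$

*is within $o(1)$ of its radialization in total variation, uniformly in $y$. The same holds if $y$ is random and independent of $(\xi,\mathbf a)$.*

**Proof.** For $|z|=t$ we have $\Pr(\zeta=z)=L^{-1}\mathbb{E}_{\mathbf a}H_t(z_{\mathbf a})$, where

$$H_t(x)=\mathrm{card}\{x'\in\mathbb{Z}^q:\ x'+y(x')=x,\ \ t-|x|+|x'|\le hd\}\in[0,C]\ .$$

Fix $C'>C$, and let $z$ be uniform on a sphere with $|t-hd|\le C'h$. Two independent tuples $\mathbf a,\mathbf a'$ are disjoint with probability $1-o(1)$. When they are, the covariance of $H_t(z_{\mathbf a})$ and $H_t(z_{\mathbf a'})$ is $o(1)$ by (8). So the variance of $\mathbb{E}_{\mathbf a}H_t(z_{\mathbf a})$ is $o(1)$, uniformly in $t$ and $y$.

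These spheres contain $\mathcal{O}(L)$ points altogether by (6), so they contribute $o(1)$ to the distance. By (7), the remaining spheres have mass at most $2/(C'-C)$ under both laws. Letting $C'\to\infty$ proves the first claim, and the second follows by averaging over $y$. $\square$

We now define two random ways of leaving $B$. Fix integers $j\ge1$, $A\ge8$ and $r\ge5A$. All random choices below are independent of each other and of $\xi$.

Let $Y$ be uniform on $\{Ah+1,\dots,2Ah\}$, and split it as $Y=m_1+\dots+m_r$ into integers differing by at most $1$. For large $d$,

$$h/r\le m_i\le\min\{3Ah/r,\ h/2\}\ . \tag{9}$$

With $\mathbf a$ as in Lemma 1, let $\Omega_0$ be the event that at least $r$ of the coordinates $\xi_{a_1},\dots,\xi_{a_q}$ have modulus at most $h/r$. By (8) we can fix $q$, depending on $A$ and $r$, so that $\Pr(\Omega_0)\ge1-1/A$ for large $d$. On $\Omega_0$, let $c_1,\dots,c_r$ be the first $r$ such indices in the tuple. With independent uniform signs $\epsilon_i$, the first shift is

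$$b=\sum_{i=1}^r\epsilon_im_ie_{c_i}\ \text{ on }\Omega_0\ ,\qquad b=0\ \text{ otherwise}. \tag{10}$$

An *elementary step* is a random vector $(y-y')e_a$, with $y,y'$ uniform on $\{0,\dots,h\}$ and $a$ uniform on $\{1,\dots,d\}$. The second shift is $Ye_a+\eta$, where $a$ is uniform and $\eta$ is the sum of $j$ elementary steps. Unlike $b$, it is independent of $\xi$.

**Lemma 2** *With the above definitions,*

$$\limsup\ d_{TV}(\xi+b,\ \xi+Ye_a+\eta)\le\frac{10+j}{A}\ . \tag{11}$$

**Proof.** Lemma 1 applies to both vectors. For the second, we first discard the event, of probability $o(1)$, that two of its $j+1$ indices coincide. It therefore suffices to compare the laws of the two norms. We use that $d_{TV}(Y+Z,Y)\le\mathbb{E}|Z|/(Ah)$ for every integer variable $Z$ independent of $Y$.

On $\Omega_0$, (9) gives $|\xi+b|=hd+Y+Z$, where

$$Z=|\xi|-hd+\sum_{i=1}^r\left(\epsilon_i\xi_{c_i}-|\xi_{c_i}|\right)\ , \tag{12}$$

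and the last sum lies in $[-2h,0]$. Put $Z=0$ outside $\Omega_0$. Then $Z$ is independent of $Y$ and $\mathbb{E}|Z|\le4h$, so $d_{TV}(|\xi+b|,hd+Y)\le5/A$.

With probability at least $1-1/A-o(1)$ we have $|\xi_a|\le Ah$ and $\eta_a=0$. In that case $|\xi+Ye_a+\eta|=hd+Y+Z'$, with $Z'=|\xi+\eta|-hd+\xi_a-|\xi_a|$. This variable is independent of $Y$, and $\mathbb{E}|Z'|\le(4+j)h$. So the second norm is within $(5+j)/A+o(1)$ of $hd+Y$ in total variation. $\square$

We turn to the matrices. Assume for the moment that $L/k\to\gamma>0$. Fix $\lambda\in(0,1/2)$, put $\beta=1+\lambda^{-3}$, and define

$$\varphi(z)=\min\{1,e^{-\beta(|z|-hd)/h}\}\ ,\quad G=\sum_{z\in\mathbb{Z}^d}\varphi(z)v_zv_z^*\ ,\quad Q=\lambda(\lambda I+G)^{-1}\ . \tag{13}$$

Then $0\le Q\le I$, and by (6)

$$\sum_{z\notin B}\varphi(z)\le(\lambda^3+o(1))L\ . \tag{14}$$

In particular $\mathrm{tr}\,G\le2L$ for large $d$.

For $\eta\in\mathbb{Z}^d$ let $U_\eta=\mathrm{diag}(e^{\mathrm{i}\eta\cdot\theta_l})$, so that $U_\eta v_z=v_{z+\eta}$. For a $k\times k$ matrix $X$ write

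$$X^\eta=U_\eta XU_\eta^*\ ,\qquad\|X\|_*^2=k^{-1}\mathrm{tr}(X^*X)\ .$$

Since $\varphi(z-\eta)\ge e^{-\beta|\eta|/h}\varphi(z)$, we have

$$Q^\eta\le e^{\beta|\eta|/h}\,Q\ . \tag{15}$$

Call a sequence of possibly random matrices $X$ *controlled* if $X^*X\le CQ$ for some fixed deterministic $C$. The matrix $Q$ is controlled. The property is preserved by sums, by averages (with a common $C$), and by left multiplication with uniformly bounded matrices. By (15) it is also preserved by $X\mapsto X^\eta$ when $|\eta|=\mathcal{O}(h)$.

Let $\rho_d$ be the measure placing mass $g/L$ at each eigenvalue $g$ of $G$. Passing to a subsequence, we assume that $\rho_d$ converges vaguely on $[0,\infty)$ to a finite measure $\rho$. The next Lemma takes the place of a bound on $\|G\|$.

**Lemma 3** *For every $\delta>0$ there is $\delta'>0$ with the following property. If $X$ is controlled and independent of $\xi$, $\|X\|\le1/\lambda$, and $\limsup\mathbb{E}\|X\|_*\le\delta'$, then $\limsup\mathbb{E}\|Xv_\xi\|\le\delta$. The number $\delta'$ does not depend on the control constant $C$.*

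**Proof.** We have $\mathbb{E}_\xi\|Xv_\xi\|^2\le L^{-1}\sum g\|Xu\|^2$, where the sum runs over an orthonormal basis of eigenvectors $u$ of $G$, with eigenvalues $g$. Fix $0<\Lambda<\Lambda'$. Every term satisfies $g\|Xu\|^2\le Cg\lambda/(\lambda+g)\le C\lambda$, and at most $2L/\Lambda'$ eigenvalues exceed $\Lambda'$. Splitting the sum at $\Lambda$ and $\Lambda'$ gives

$$\mathbb{E}_\xi\|Xv_\xi\|^2\le\Lambda\frac kL\|X\|_*^2+\lambda^{-2}\rho_d([\Lambda,\Lambda'])+\frac{2C\lambda}{\Lambda'}\ .$$

Average over $X$, let $d\to\infty$, and then let $\Lambda'\to\infty$. We obtain

$$\limsup\mathbb{E}\|Xv_\xi\|^2\le\frac{\Lambda\delta'}{\gamma\lambda}+\lambda^{-2}\rho([\Lambda,\infty))\ .$$

This is at most $\delta^2$ if we choose first $\Lambda$ large and then $\delta'$ small. $\square$

Next we construct a matrix that almost commutes with the shifts. Let $\mathcal{A}X=\mathbb{E}X^\eta$, where $\eta$ is one elementary step, and put $Q_j=\mathcal{A}^jQ$. Then $0\le Q_j\le I$ and $\mathrm{tr}\,Q_j=\mathrm{tr}\,Q$. The map $\mathcal{A}$ multiplies the entry $(l,l')$ by

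$$\tau_{ll'}=\frac1d\sum_{a=1}^dF(\theta_{l,a}-\theta_{l',a})\in[0,1]\ ,\qquad F(t)=\Big|\frac1{h+1}\sum_{y=0}^he^{\mathrm{i}yt}\Big|^2\ .$$

Passing to a further subsequence, we assume that the measures placing mass $|Q_{ll'}|^2/k$ at $\tau_{ll'}$ converge weakly to a measure $\omega$ on $[0,1]$. As in the mean ergodic theorem, for fixed $J\ge j$,

$$\lim\|Q_j-Q_J\|_*^2=\int(\tau^j-\tau^J)^2d\omega\le\kappa_j^2:=\int_{[0,1)}\tau^{2j}d\omega\ , \tag{16}$$

and $\kappa_j\to0$ as $j\to\infty$.

For fixed $J$ define

$$D=(\lambda I+Q_J)^{-1/2}\ ,\qquad\text{so that}\quad0\le D\le\lambda^{-1/2}I\ ,\quad DQ_JD\le I\ . \tag{17}$$

The function $(\lambda+x)^{-1/2}$ has Lipschitz constant $\lambda^{-3/2}/2$ on $[0,1]$. Hence $(D-\lambda^{-1/2}I)^2\le\lambda^{-3}Q_J$, and $D-\lambda^{-1/2}I$ is controlled by (15). It follows that $DQD$, $DQ_JD$, and $D^\eta-D$ for $|\eta|=\mathcal{O}(h)$, are controlled.

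Suppose that $\eta$ is a sum of $s$ random vectors. Suppose also that each of them is either an elementary step, or has the form $me_a$ with $|m|\le h/2$ and $a$ uniform and independent of $m$. We claim that

$$\mathbb{E}\|D^\eta-D\|_*\le s\,\lambda^{-3/2}J^{-1/2}\ . \tag{18}$$

By unitary invariance and the triangle inequality we may take $s=1$. Notice that $1-F(t)$ is the variance of $e^{\mathrm{i}yt}$ for $y$ uniform on $\{0,\dots,h\}$. At least half of these $y$ also have $y+m$ in this range. Comparing $e^{\mathrm{i}yt}$ and $e^{\mathrm{i}(y+m)t}$ with the mean and summing over such $y$, we get

$$|e^{\mathrm{i}mt}-1|^2\le8(1-F(t))\ .$$

For the length $m=y-y'$ of an elementary step, the expectation of the left side is $2(1-F(t))$. In both cases

$$\mathbb{E}\|Q_J^\eta-Q_J\|_*^2\le8\max_{0\le\tau\le1}\tau^{2J}(1-\tau)\le4/J\ .$$

A Lipschitz function of Hermitian matrices keeps its Lipschitz constant in the Frobenius norm (cf., e.g., [3]), and (18) follows.

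We can now prove the key estimate. For $\xi\in B$ let

$$S_\xi=\lambda(\lambda I+G-v_\xi v_\xi^*)^{-1}\ ,$$

which is the matrix $Q$ with the frequency $\xi$ left out. It satisfies $0\le S_\xi\le I$.

**Lemma 4** *The matrices (17) satisfy*

$$\limsup_{J\to\infty}\ \limsup_{d\to\infty}\ \mathbb{E}\,v_\xi^*DS_\xi Dv_\xi\le1\ , \tag{19}$$

$$\lim_{J\to\infty}\ \limsup_{d\to\infty}\ k^{-1}\left|\mathrm{tr}\,D(Q-Q_J)\right|=0\ . \tag{20}$$

**Proof.** Since $\mathrm{tr}(DQ_j)=\mathrm{tr}((\mathcal{A}^jD)Q)$, the quantity in (20) is at most

$$\|D-\mathcal{A}^jD\|_*+\lambda^{-1/2}\|Q_j-Q_J\|_*\ .$$

So (20) follows from (16) and (18), by letting $d$, then $J$, then $j$ tend to infinity.

To prove (19), fix $\delta>0$ and take $\delta'$ from Lemma 3. We fix the parameters of Lemma 2 in the order $j,A,r,q$, so that

$$\frac{\kappa_j}{\lambda}\le\frac{\delta'}2\ ,\qquad\frac{10+j}{A\lambda}\le\delta\ ,\qquad e^{-\beta A/2}\le\delta\lambda\ ,\qquad\exp\Big(\frac{9\beta^2A^2}{2r}\Big)\le1+\delta\ . \tag{21}$$

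The integer $J$ will be large in terms of all of these.

*Step 1: leaving $B$.* Let $\Omega$ be the part of $\Omega_0$ where $|\xi|\ge hd-Ah/4$. By (7), $\Pr(\Omega)\ge1-9/A$. Condition on $(\xi,\mathbf a,Y)$ in $\Omega$, and let $\mathbb{E}_\epsilon$ be the average over the signs in (10).

For every $z\in\mathbb{Z}^d$ we have $|z+b|\ge|z|+\sum_i\epsilon_im_i\,\mathrm{sgn}(z_{c_i})$. Hence, for $z\notin B$, by (9) and (21),

$$\mathbb{E}_\epsilon\varphi(z+b)\le\varphi(z)\prod_{i=1}^r\cosh(\beta m_i/h)\le(1+\delta)\varphi(z)\ .$$

For $z\in B$ the same bound holds because $\varphi(z)=1$. For $z=\xi$ much more is true: (12) gives $|\xi+b|\ge hd+Ah/2$ for all signs, so $\varphi(\xi+b)\le\delta\lambda$.

Since $G^{-b}=\sum_z\varphi(z+b)v_zv_z^*$, we conclude that

$$\mathbb{E}_\epsilon(\lambda I+G^{-b})\le(1+\delta)(\lambda I+G-v_\xi v_\xi^*)\ .$$

Matrix inversion is order reversing and operator convex [3], so $S_\xi\le(1+\delta)\mathbb{E}_\epsilon Q^{-b}$ on $\Omega$. Outside $\Omega$ we use $v_\xi^*DS_\xi Dv_\xi\le1/\lambda$. This gives

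$$\mathbb{E}\,v_\xi^*DS_\xi Dv_\xi\le\delta+(1+\delta)\,\mathbb{E}\,v_\xi^*DQ^{-b}Dv_\xi\ . \tag{22}$$

*Step 2: shifting $D$.* Let $\Psi(z)=v_z^*DQDv_z$, a deterministic function with values in $[0,1/\lambda]$. Since $\Psi(\xi+b)=v_\xi^*D^{-b}Q^{-b}D^{-b}v_\xi$, we have

$$\left|v_\xi^*DQ^{-b}Dv_\xi-\Psi(\xi+b)\right|\le2\lambda^{-1/2}\|(D^{-b}-D)v_\xi\|\ .$$

The shift $b$ depends on $\xi$. However, it is either zero or one of the $\binom qr$ vectors

$$b'=\sum_{i=1}^r\epsilon_im_ie_{a_{t_i}}\ ,\qquad1\le t_1<\dots<t_r\le q\ ,$$

and each of these is independent of $\xi$. By (18) and Lemma 3, $\limsup\mathbb{E}\|(D^{-b'}-D)v_\xi\|$ tends to $0$ as $J\to\infty$, for each $b'$. Summing over the fixed number of choices, we get for all large $J$

$$\mathbb{E}\,v_\xi^*DQ^{-b}Dv_\xi\le\mathbb{E}\Psi(\xi+b)+\delta+o(1)\ . \tag{23}$$

*Step 3: averaging.* By Lemma 2 and (21),

$$\mathbb{E}\Psi(\xi+b)\le\mathbb{E}\Psi(\xi+Ye_a+\eta)+\delta+o(1)\ . \tag{24}$$

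Put $X=\mathcal{A}^j(DQD)-DQ_JD$. Averaging over the symmetric variable $\eta$ and using $DQ_JD\le I$, we find

$$\mathbb{E}\Psi(\xi+Ye_a+\eta)\le1+\mathbb{E}\|X^{-Ye_a}v_\xi\|\ . \tag{25}$$

The matrix $X$ is controlled, $\|X\|\le1/\lambda$, and

$$\|X\|_*\le2\lambda^{-1/2}\,\mathbb{E}\|D^\eta-D\|_*+\lambda^{-1}\|Q_j-Q_J\|_*\ .$$

By (16), (18) and (21), $\limsup\|X\|_*\le\delta'$ for all large $J$. The matrix $X^{-Ye_a}$ has the same norms, is controlled, and is independent of $\xi$. Its control constant depends on $A$ and $J$, but $\delta'$ does not. So Lemma 3 bounds the right side of (25) by $1+\delta+o(1)$.

Combining (22)-(25), the left side of (19) is at most $\delta+(1+\delta)(1+3\delta)$. Since $\delta$ is arbitrary, (19) follows. $\square$

Lemma 4 yields the variance bound through a rank-one resolvent identity familiar from random matrix theory; cf., e.g., [14].

**Proposition 1** *In the setting (4), let $d\to\infty$, $h/d\to\infty$ and $L/k\to\gamma\in[0,1]$. Suppose that a fixed $T<\infty$ satisfies*

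$$\limsup\ L^{-1}\mathrm{tr}(\lambda I+M)^{-1}\le T\quad\text{for every fixed }\lambda>0\ . \tag{26}$$

*Then $T(1-\gamma)\ge1$.*

**Proof.** Since $\mathrm{tr}\,M=L$, Jensen's inequality gives $L^{-1}\mathrm{tr}(\lambda I+M)^{-1}\ge1/(1+\lambda)$. Thus $T\ge1$, which settles the case $\gamma=0$.

Let $\gamma>0$, fix $\lambda<\min\{1/2,1/T\}$, and use the notation and subsequence above. Put $R=(\lambda I+G)^{-1}$ and $P=\mathrm{tr}(I-Q)=\mathrm{tr}(GR)$. The matrix $\sum_{\xi\in B}v_\xi v_\xi^*\le G$ has the same nonzero eigenvalues as $M$. Therefore

$$P\ge L-\lambda\,\mathrm{tr}(\lambda I+M)^{-1}\ge(1-\lambda T-o(1))L\ . \tag{27}$$

As $P=\sum_z\varphi(z)v_z^*Rv_z$ and $\|R\|\le1/\lambda$, (14) and (27) give

$$\mathbb{E}(1-v_\xi^*Rv_\xi)\le\lambda T+\lambda^2+o(1)\ . \tag{28}$$

For $\xi\in B$ let $t_\xi=\lambda^{-1}v_\xi^*S_\xi v_\xi$. The Sherman-Morrison formula gives

$$Rv_\xi=\frac{S_\xi v_\xi}{\lambda(1+t_\xi)}\ ,\qquad1-v_\xi^*Rv_\xi=\frac1{1+t_\xi}\ .$$

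By the Cauchy-Schwarz inequality for the form $S_\xi$,

$$|v_\xi^*RDv_\xi|^2\le\frac{t_\xi}{\lambda(1+t_\xi)^2}\,v_\xi^*DS_\xi Dv_\xi\le\frac{1-v_\xi^*Rv_\xi}{\lambda}\,v_\xi^*DS_\xi Dv_\xi\ .$$

Now $\mathrm{tr}\,D(I-Q)=\sum_z\varphi(z)v_z^*RDv_z$, and by (14) the terms with $z\notin B$ contribute at most $(\lambda+o(1))L$ in modulus. Applying the Cauchy-Schwarz inequality to the other terms and using (28), we get

$$L^{-1}\mathrm{tr}\,D(I-Q)\le\sqrt{T+\lambda}\,\left(\mathbb{E}\,v_\xi^*DS_\xi Dv_\xi\right)^{1/2}+\lambda+o(1)\ . \tag{29}$$

On the other hand, the function

$$\frac{1-x}{\sqrt{\lambda+x}}=\frac{1+\lambda}{\sqrt{\lambda+x}}-\sqrt{\lambda+x}$$

is convex on $[0,1]$, and the $k$ eigenvalues of $Q_J$ have mean $1-P/k$. Hence

$$\mathrm{tr}\,D(I-Q_J)\ge\frac{P}{\sqrt{1+\lambda-P/k}}\ . \tag{30}$$

The right side increases with $P$. Let $d\to\infty$ and then $J\to\infty$. By (27), (29), (30) and Lemma 4,

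$$1-\lambda T\le\left(\sqrt{T+\lambda}+\lambda\right)\sqrt{1+\lambda-\gamma(1-\lambda T)}\ .$$

This inequality no longer involves the subsequence, and $\lambda\to0$ gives the claim. $\square$

## 3 G-efficiency and support cardinality on the cube

We now return to the algebraic setting (1)-(2). The substitution $x_a=\cos\theta_a$ produces only trigonometric polynomials that are even in each variable. A polynomial cutoff lets us reach the others, and this is where the condition $n\ge d^4$ is used.

**Proposition 2** *For every $\delta>0$ there is $d_0$ with the following property. If $d\ge d_0$, $n\ge d^4$ and $k\ge N$, then every design $\mu$ on $[-1,1]^d$ with at most $k$ support points satisfies*

$$\mathrm{G_{eff}}(\mu)\le\frac1{V(\mu)}\le1-\frac Nk+\delta\ . \tag{31}$$

**Proof.** Suppose that the second inequality fails along a sequence with $d\to\infty$. Then $V(\mu)<1/\delta$, and we may assume that $V(\mu)\to T$ and $N/k\to\gamma\in[0,1]$, with

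$$T(1-\gamma+\delta)\le1\ . \tag{32}$$

Set $\ell=\lceil d^{3/2}\rceil$ and $h=\lfloor n/d\rfloor-\ell$. Then $h/d\to\infty$ and

$$1\ge(hd/n)^d\ge1-d^2(\ell+1)/n\to1\ .$$

Since $N\sim n^d/d!$, the set $B$ in (4) has cardinality $L\sim2^dN$.

Write each support point as $\cos\theta$, coordinatewise, and divide its weight equally among the points $\epsilon\theta=(\epsilon_a\theta_a)_a$, $\epsilon\in\{\pm1\}^d$. Allowing repetitions and zero weights, we obtain a measure $\tilde\mu$ on the torus with $2^dk$ nodes, and $L/(2^dk)\to\gamma$. Let $M$ be its matrix (4). We shall verify (26).

Let $\chi_1$ be the Fejér mean of degree $\ell$ of the $2\pi$-periodic indicator of $(0,\pi)$, and put $\chi(\theta)=\prod_a\chi_1(\theta_a)$. Then $\chi\ge0$ and $\sum_\epsilon\chi(\epsilon\theta)=1$. The mean of $1-\chi_1$ over $(0,\pi)$ is $\mathcal{O}(\ell^{-1}\log\ell)$. Hence the mean of $(1-\chi)^2\le1-\chi$ over $(0,\pi)^d$ is $\mathcal{O}(d\,\ell^{-1}\log\ell)=o(1)$.

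Fix $\lambda>0$, and let $f(\theta)=\sum_{\xi\in B}c_\xi e^{\mathrm{i}\xi\cdot\theta}$ with $c^*(\lambda I+M)c=1$. The function

$$p(\cos\theta)=\sum_\epsilon\chi(\epsilon\theta)f(\epsilon\theta)$$

is even in each variable, and its frequencies have $\ell^1$-norm at most $hd+\ell d\le n$. It therefore defines a polynomial $p\in\mathbb{P}_n^d$. By convexity $|p(\cos\theta)|^2\le\sum_\epsilon|f(\epsilon\theta)|^2$, so

$$\int|p|^2d\mu\le2^d\int|f|^2d\tilde\mu=2^dc^*Mc\le2^d\ .$$

Moreover $\|f\|_\infty\le\sqrt{L/\lambda}$ and $|f(\theta)-p(\cos\theta)|\le2(1-\chi(\theta))\|f\|_\infty$. By (1),

$$|f(\theta)|\le\sqrt{2^dK_n^\mu(\cos\theta,\cos\theta)}+2(1-\chi(\theta))\sqrt{L/\lambda}\ . \tag{33}$$

The maximum of $|f(\theta)|^2$ over all such $f$ is $u(\theta)^*(\lambda I+M)^{-1}u(\theta)$, where $u(\theta)=(e^{-\mathrm{i}\xi\cdot\theta})_{\xi\in B}$. Its mean over the torus is $\mathrm{tr}(\lambda I+M)^{-1}$. Its mean over $(0,\pi)^d$ is the same, because $B$ and $\tilde\mu$ are invariant under sign changes. Thus (33) and Minkowski's inequality give

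$$\left(L^{-1}\mathrm{tr}(\lambda I+M)^{-1}\right)^{1/2}\le\left(2^dN\,V(\mu)/L\right)^{1/2}+o(1)=\sqrt T+o(1)\ .$$

Proposition 1 now yields $T(1-\gamma)\ge1$, which contradicts (32). $\square$

The converse estimate is the known exchange bound mentioned in the Introduction; cf. [2, 7, 11]. We include its short proof for completeness.

**Lemma 5** *Let $X\subseteq K$ be compact and determining for $\mathbb{P}_n^d$, and let $k\ge N$. There is a design $\mu$ with weights $1/k$ at $k$ points of $X$, repetitions allowed, such that*

$$\max_{x\in X}K_n^\mu(x,x)\le\frac{kN}{k-N+1}\ . \tag{34}$$

**Proof.** Let $u(x)$ be the column of values of a real basis of $\mathbb{P}_n^d$. Choose $x_1,\dots,x_k\in X$ maximizing $\det W$, where $W=\sum_iu(x_i)u(x_i)^t$. Given $x_{k+1}=x\in X$, put $W'=W+u(x)u(x)^t$. By the matrix determinant lemma and maximality,

$$(k+1-N)\det W'=\sum_{i=1}^{k+1}\det\left(W'-u(x_i)u(x_i)^t\right)\le(k+1)\det W\ .$$

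Since $\det W'/\det W=1+K_n^\mu(x,x)/k$, this is (34). $\square$

Together, Proposition 2 and Lemma 5 give the following result.

**Proposition 3** *The limit (3) holds. Moreover, as $d\to\infty$, uniformly for $n\ge d^4$:*

*(i) for fixed $\alpha\in(0,1)$, the least support cardinality $k_\alpha$ of a design on $[-1,1]^d$ with G-efficiency at least $1-\alpha$ satisfies*

$$k_\alpha\sim\frac N\alpha\sim\frac{N_{2n}}{2^d\alpha}\ ; \tag{35}$$

*(ii) the infimum, over all unisolvent sets of $N$ points in $[-1,1]^d$, of the Fejér constant $\max_{x\in K}\sum_{i=1}^N\ell_i^2(x)$ tends to infinity. Here the $\ell_i$ are the fundamental Lagrange polynomials. The same holds for $\int_K\sum_i\ell_i^2\,d\sigma$.*

**Proof.** Lemma 5 with $X=K$ gives $E(d,n,k)\ge1-N/k$, and (31) gives the other half of (3). The same two estimates show that $N/(\alpha+\delta)\le k_\alpha\le\lceil N/\alpha\rceil$ for $d\ge d_0$. Since $N_{2n}\sim2^dN$ for $n\ge d^4$, (i) follows.

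Equal weights on a unisolvent set give $K_n^\mu(x,x)=N\sum_i\ell_i^2(x)$. Thus (31) with $k=N$ yields $\int_K\sum_i\ell_i^2\,d\sigma\ge1/\delta$ for $d\ge d_0$, which proves (ii). $\square$

**Remark 1** The limit (3) can be reached on the meshes used in [5]. For an integer $m>1$, the Chebyshev-Lobatto grid $X$ with $2mn+1$ points per coordinate satisfies $\max_K|p|\le\max_X|p|/\cos(\pi/(2m))$ for real $p\in\mathbb{P}_{2n}^d$; cf. [5]. By Lemma 5 it supports a design with at most $k$ points and

$$\mathrm{G_{eff}}(\mu)\ge\cos\Big(\frac{\pi}{2m}\Big)\Big(1-\frac{N-1}{k}\Big)\ .$$

So for large $m$, in the regime of (3), neither points off the grid nor arbitrary real weights improve appreciably on $k$ equally weighted observations on the grid.

**Remark 2** Some restrictions on dimension and degree are necessary. Efficiency $1$ is attained with $k=N$ when $d=1$ [8]. It is also attained when $n=1$ and a Hadamard matrix of order $d+1$ exists. Total degree matters too, since for tensor-product regression the products of Fejér's points give a G-optimal design with as many points as parameters.

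We do not claim that the exponent in $n\ge d^4$ is optimal. Our proof passes to subsequences and gives no explicit value of $d_0$. Step 1 of Lemma 4 relies on the corner of the $\ell^1$-norm at a vanishing coordinate, so the argument does not cover the ball, the sphere or the simplex. We do not know whether (3) holds there.

## 4 Summary

We have shown that on $[-1,1]^d$, for large $d$ and $n\ge d^4$, no choice of $k$ points and weights gives G-efficiency appreciably above $1-N/k$. In this regime the classical exchange bound is therefore asymptotically sharp. At a fixed efficiency $1-\alpha$, the Caratheodory-Tchakaloff cardinality $N_{2n}$ can be reduced asymptotically by the factor $2^d\alpha$ and no more, and the efficiency of designs with only $N$ points tends to zero.
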